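# A necessary and sufficient condition for identification between linked samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnell and Kenah (2024) give a sufficient condition for identifying a functional of the distribution in one sample from other samples that measure different variables. Their condition requires a suitable decomposition of the functional, and it cannot show that identification is impossible. We give a necessary and sufficient condition for samples that are linked at the individual level and selected independently given their causes and their nesting. It covers any number of nested or overlapping samples, any target sample, unmeasured causes of selection, and every functional with a mild continuity property. Necessity refers to the model that places no restriction on the distribution of the study variables. For conditional distributions, risk ratios, odds ratios, and the g-formula, the condition reduces to set inclusions that can be checked in polynomial time. We give examples in which causal risks are identifiable although every sample containing the outcome is selected on everything it measures.

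## 1 Introduction

Many epidemiologic studies combine several samples, each with its own measurements and its own selection bias. For one sample, graphical methods are well developed. Hernán et al. (2004) describe selection bias with directed acyclic graphs (DAGs), and Kenah (2023) gives cohort and case-control conditions in terms of potential outcomes. Didelez et al. (2010) and Bareinboim and Pearl (2012) treat odds ratios. Bareinboim et al. (2014) characterize the conditional distributions recoverable from one sample, and they give sufficient conditions when external data are available.

Schnell and Kenah (2024) extend the potential outcomes approach to nested and overlapping samples. Their main theorem identifies a functional by splitting it into components and transporting each component from a sample in which it is identifiable. They note that it can be unclear whether such a decomposition exists. The search algorithm of Tikka et al. (2021) automates derivations of this kind, but failure of the search does not prove non-identifiability. Indeed, Kivva et al. (2026) show that do-calculus is incomplete for combining marginal distributions.

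In the missing data literature, each incomplete variable has one indicator, and the main completeness results concern entire distributions. Mohan and Pearl (2014) characterize recoverability of the joint distribution when no two indicators are adjacent. Nabi et al. (2020) characterize identifiability of the joint distribution of the variables and their indicators. For nested indicators, Tikka and Karvanen (2024) give separate sufficient conditions for identifiability and for non-identifiability. Guo and Nabi (2026) identify functionals of an unrestricted distribution by first identifying selection probabilities, and Karvanen (2026) gives sufficient conditions for non-identifiability. These results do not determine which functionals remain identifiable when the distribution itself is not.

We answer that question for linked, independently selected samples. The answer separates the sources of bias: a functional is identifiable exactly when it withstands each of at most $n+1$ explicit families of changes to the target distribution, where $n$ is the number of samples. It may withstand each family for a different reason, so no common decomposition is needed.

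Two ingredients of our argument are known. Learning a selection probability from the overlap with another sample is the idea behind capture-recapture (Sekar and Deming, 1949; see also Morikawa and Kim, 2026). Equations for unknown inverse probability weights appear in work on shadow variables and self-censoring (d'Haultfœuille, 2010; Y. Li et al., 2023), where a completeness assumption makes the solution unique. W. Li et al. (2023) and Kivva et al. (2026) use the fact that a functional can take the same value at every solution of a linear equation. We determine from the design alone when all solutions agree, without rank or completeness assumptions, and we prove that identification fails otherwise.

## 2 Graphical models for multiple samples

### 2.1 Identification by decomposition

Write $[L \mid R]$ for the conditional distribution of $L$ given $R$, and let $S_0$ indicate membership in the target sample. Theorem 1 of Schnell and Kenah (2024) concerns a functional $\psi(\theta)$ whose components $\theta_j$ are features of $[L_j \mid R_j, S_0=1]$. It states that $\psi$ is identifiable if each $\theta_j$ is identifiable in a sample with indicator $S_j$, and

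$$
S_0 \perp\!\!\!\perp L_j \mid (R_j, S_j=1), \qquad S_j \perp\!\!\!\perp L_j \mid (R_j, S_0=1). \tag{1}
$$

We call this the decomposition theorem.

### 2.2 Linked samples

Let $V$ be a finite set of study variables, each with finitely many levels. Sample $j\in\{1,\dots,n\}$ has indicator $S_j$ and measures $M_j\subseteq V$. A variable may be measured in several samples or in none.

Nesting is a partial order on the samples. Write ${\downarrow}j$ for the set consisting of $j$ and all samples nested in it. A set $T$ of samples is a *lower set* if ${\downarrow}j\subseteq T$ for every $j\in T$. The variables that remain observed, and those that become hidden, when we discard $T$ are

$$
O(T)=\bigcup_{j\notin T}M_j, \qquad H(T)=V\setminus O(T).
$$

The target is either the source population ($S_0\equiv 1$) or one of the samples. Let $J$ consist of all samples except the target and those in which it is nested. This is a lower set. Let $p$ be the distribution of $V$ given $S_0=1$, with margin $p_W$ on $W\subseteq V$. The symbol $\sum_W$ denotes summation over the values of $W$. For each $j\in J$, the design specifies a set $D_j\subseteq V$ of causes of selection.

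**Condition 1 (Linkage).** For each individual in at least one sample, we observe $S_1,\dots,S_n$, and we observe $M_j$ whenever $S_j=1$.

The *observed distribution* is the distribution of this record among sampled individuals. The size of the source population need not be known.

**Condition 2 (Independent selection).** The distribution $p$ is positive. There are unknown positive functions $\pi_j$ of $D_j$ such that, for every lower set $T\subseteq J$,

$$
\mathbb P[S_j=1 \text{ for all } j\in J\setminus T \mid V, S_0=1]=\prod_{j\in J\setminus T}\pi_j .
$$

Given positivity, this holds in any DAG in which the parents of each $S_j$ are $D_j$ and the indicators of samples containing it, and its only children are the indicators of its subsamples. The condition is needed only within the target, so $S_0$ itself may have arbitrary causes and effects. It excludes disjoint samples, and also samples in $J$ that contain only cases.

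### 2.3 Functionals

A functional such as $\mathbb P[Y=y\mid A=a]$ names a few reference levels but does not limit the number of other levels. We therefore let $\psi$ be defined for positive distributions on every finite product state space containing its reference levels. It is *identifiable* if, on each such space, any two models satisfying Conditions 1 and 2 with the same observed distribution have the same $\psi(p)$.

Call $\psi$ *regular* if $\psi(p_i)\to\psi(p)$ whenever positive distributions $p_i$ on a fixed state space converge to a distribution $p$ that is positive on a possibly smaller state space and zero elsewhere. Thus $\psi$ is continuous, and sufficiently rare additional levels have little effect on it. Conditional probabilities, means, risk differences, risk ratios, odds ratios, and the g-formula are all regular.

## 3 Complete tools for multiple samples

### 3.1 Self-selection and closure

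Discarding one sample can hide a cause of selection into a second. We can then no longer reweight the second sample, so we discard it too. Call a lower set $C\subseteq J$ *closed* if this process has stopped:

$$
D_j\subseteq O(C)\quad\text{for every } j\in J\setminus C .
$$

The set $J$ is closed. Intersections of closed sets are closed because $H$ is increasing. Hence every subset of $J$ lies in a smallest closed set, its *closure*. To compute the closure of a lower set $T$, repeatedly add ${\downarrow}j$ for any $j\in J\setminus T$ such that $D_j$ meets $H(T)$.

Let $C_0$ be the closure of the empty set. It is empty exactly when every cause of selection is measured somewhere. Call $l\in J\setminus C_0$ *self-selected* if

$$
D_l\cap H({\downarrow}l)\neq\emptyset ,
$$

that is, if some cause of selection into $l$ is measured only in $l$ or its subsamples. With one indicator per variable, this corresponds to self-censoring, including the pathwise form of Tikka and Karvanen (2024).

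Let $C_1,\dots,C_m$ be the distinct closures of individual self-selected samples. Let $F_r$ be the set of self-selected samples whose closure is $C_r$. For $0\le r\le m$, put $O_r=O(C_r)$ and $H_r=H(C_r)$. We have $m\le n$, and all these sets can be computed in polynomial time.

### 3.2 Identifiability of an arbitrary functional

For a lower set $T\subseteq J$, define the table

$$
f_T=\sum_{H(T)}p\prod_{j\in J\setminus T}\pi_j .
$$

It is proportional to the distribution of $O(T)$ among individuals who belong to every sample outside $T$, so it is known up to a constant. (If $T$ contains all $n$ samples, $f_T$ is the number 1.) When $C$ is closed, the product can be taken outside the sum:

$$
f_C=p_{O(C)}\prod_{j\in J\setminus C}\pi_j . \tag{2}
$$

If $j\in J\setminus C_0$ is not self-selected, then $\pi_j$ is a function of $O({\downarrow}j)$. The margin of $f_{{\downarrow}j\setminus\{j\}}$ on $O({\downarrow}j)$ is therefore $\pi_jf_{{\downarrow}j}$, and the data determine a weight $w_j\propto1/\pi_j$.

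For the self-selected samples $l$, choose any positive functions $w_l$ of $D_l$ such that

$$
\sum_{O_0\setminus O_r} f_{C_0}\prod_{j\in C_r\setminus C_0}w_j\ \propto\ f_{C_r},\qquad r=1,\dots,m. \tag{3}
$$

By (2), the true inverse probabilities solve these equations. There may be many other solutions.

**Theorem 1 (Complete identification between samples).** *Under Conditions 1 and 2, a regular functional $\psi$ is identifiable if and only if $\psi(p)=\psi(p')$ for every pair of positive distributions on a common state space that satisfies one of the following:*

*(a) $p'_{O_0}=p_{O_0}$.*

*(b) For some $r\ge1$, we have $p'_{O_r}=p_{O_r}$ and $p'=p\prod_{l\in F_r}t_l$, where each $t_l$ is a positive function of $D_l$.*

*In that case $\psi$ depends only on the margin of $O_0$. For every solution of (3), its true value is its value at the margin proportional to*

$$
f_{C_0}\prod_{j\in J\setminus C_0}w_j . \tag{4}
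$$

The criterion involves no selection probabilities. When $F_r=\{l\}$, invariance under (b) says that $\psi$ is a function of the two components

$$
[V\mid D_l,S_0=1]\quad\text{and}\quad[O_r\mid S_0=1].
$$

This resembles the decomposition theorem, but the decomposition may change with $r$, and its components need not be identifiable.

We prove sufficiency here and necessity in Appendix A.1.

*Proof of sufficiency.* Fix a solution of (3), and put $t_j=\pi_jw_j$ for $j\in J\setminus C_0$. Each $t_j$ is a function of $D_j\subseteq O_0$, and it is constant unless $j$ is self-selected. By (2), the equations (3) say that

$$
\mathbb E_p\Big[\prod_{j\in C_r\setminus C_0}t_j\ \Big|\ O_r\Big]
$$

is constant for each $r\geq 1$.

Put $\tau_r=\prod_{l\in F_r}t_l$. For $s,r\ge1$, write $s\preceq r$ when $C_s\subseteq C_r$. A self-selected sample belongs to $C_r$ exactly when its closure is contained in $C_r$. Rescaling one weight in each $F_r$, in an order compatible with $\preceq$, we may therefore assume that

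$$
\mathbb E_p\Big[\prod_{s\preceq r}\tau_s\ \Big|\ O_r\Big]=1,\qquad r=1,\dots,m. \tag{5}
$$

If $s\not\preceq r$, then $F_s$ is disjoint from the closed set $C_r$, so $\tau_s$ is a function of $O_r$.

For $U\subseteq\{1,\dots,m\}$, let $p^U=p\prod_{s\in U}\tau_s$. We claim that if $U$ is downward closed under $\preceq$ and $r$ is maximal in $U$, then $p^U$ and $p^{U\setminus\{r\}}$ have the same margin on $O_r$.

The proof is by induction on $|C_r|$. The factors with $s\not\preceq r$ are functions of $O_r$ and occur in both tables, so it suffices to take $U=\{s:s\preceq r\}$. By (5), $p^U$ then has margin $p_{O_r}$. Now remove the factors of $p^{U\setminus\{r\}}$ one at a time, always choosing a maximal remaining index $s$. Since $C_s\subsetneq C_r$, the induction hypothesis shows that each removal preserves the margin on $O_s\supseteq O_r$. The process ends at $p$. Thus $p^{U\setminus\{r\}}$ also has margin $p_{O_r}$, which proves the claim.

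Starting from $p$, multiply by the $\tau_r$ in an order compatible with $\preceq$. By the claim, each step gives a probability distribution and is a change of type (b). Hence $\psi(p)=\psi(p^{\{1,\dots,m\}})$. By (2), the margin of the last distribution on $O_0$ is proportional to (4). Invariance under (a) shows that (4) determines $\psi(p)$. Since (3) and (4) involve only the observed distribution, $\psi$ is identifiable. ∎

Sufficiency does not use regularity. It holds on each fixed state space and under any additional assumptions. Necessity holds even if the population size is known and the target is a simple random sample. Its proof adds levels only to causes of selection, so the other variables may be kept binary.

### 3.3 Cohort and case-control conditions

For common functionals, the invariance in Theorem 1 can be read from the design. The next two results are proved in Appendix A.2.

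**Corollary 1 (Conditional distributions).** *Let $L$ and $R$ be disjoint, with $L\ne\emptyset$. Then $[L\mid R,S_0=1]$ is identifiable if and only if $L\cup R\subseteq O_0$ and, for every $r\ge1$ and $l\in F_r$,*

$$
L\cup R\subseteq O_r\quad\text{or}\quad D_l\subseteq R .
$$

To compare this with the decomposition theorem, keep only the target and one sample $j$, and take $V=L\cup R\subseteq M_j$ and $D_j=R$. Condition 2 is then positivity together with the second independence in (1). Thus, for linked data and measured variables, each transport step of that theorem is a two-sample case of Corollary 1. The first independence in (1) is not needed.

Now let $A$ be an exposure, $Y$ an outcome, and $K$ a set of covariates. Under consistency and $A\perp\!\!\!\perp Y^a\mid(K,S_0=1)$, the risk $\mathbb P[Y=y\mid A=a,K=k,S_0=1]$ and its contrasts are causal. These assumptions do not restrict $p$.

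**Corollary 2 (Measures of effect).** *Let $W=\{A,Y\}\cup K$. For $r\ge1$ and $l\in F_r$, consider the following statements:*

1. *$W\subseteq O_r$;*
2. *$D_l\subseteq\{A\}\cup K$;*
3. *$D_l\subseteq\{Y\}\cup K$ and $\{A\}\cup K\subseteq O_r$;*
4. *$D_l\subseteq\{Y\}\cup K$.*

*Each measure below, conditional on $K$ in the target, is identifiable if and only if $W\subseteq O_0$ and every self-selected sample satisfies at least one of the listed statements.*

| Measure | Statements |
|---|---|
| Risk | 1, 2 |
| Risk ratio | 1, 2, 3 |
| Odds ratio | 1, 2, 4 |

Statements 2, 3, and 4 describe cohort, case-cohort, and case-control selection, respectively. Different samples may satisfy different statements.

### 3.4 A sequential cohort condition

Let $X_1,\dots,X_N=Y$ be variables of $V$ in temporal order. Some of them, including $X_{N-1}$, are exposures. The others before $Y$ are covariates. Under consistency and sequential exchangeability in the target, $\mathbb P[Y^{\bar a}=y\mid S_0=1]$ equals the g-formula of Robins (1986),

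$$
g(p)=\sum_{\text{covariates}}\ \prod_{i:\,X_i\text{ not an exposure}}p(x_i\mid x_1,\dots,x_{i-1}), \tag{6}
$$

with the exposures set to $\bar a$ and $x_N=y$.

**Corollary 3 (Multiple exposures).** *The functional (6) is identifiable if and only if each of its factors satisfies the condition of Corollary 1.*

The proof is in Appendix A.3. Schnell and Kenah (2024) propose sequential versions of their conditions as future work. Corollary 3 gives a necessary and sufficient cohort version for the present model.

## 4 Examples

Section 4.1 identifies population risks that the decomposition theorem cannot reach. Section 4.2 applies the closure calculation to a nested longitudinal study. Section 4.3 shows why necessity must allow additional levels.

### 4.1 Causal risks from two volunteer samples

Two volunteer studies both measure $X=(K,A,Y)$. Study $j$ also measures a variable $Z_j$ that the other does not. Participation may depend on everything the study measures, so $D_j=M_j=\{X,Z_j\}$. The target is the source population.

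Both samples are self-selected, with $C_1=\{1\}$ and $C_2=\{2\}$. Since $X$ belongs to both $O_1$ and $O_2$, Corollary 1 identifies $[X]$. Under exchangeability, it therefore identifies the causal risks.

The decomposition theorem does not give this result. For non-empty $L$, the independence $S_j\perp\!\!\!\perp L\mid R$ holds throughout the model only if $R\supseteq D_j$. Every transported component is thus conditional on $X$ and is unchanged when $[X]$ changes.

There is also an explicit formula. For each $x$, divide the table for the overlap by the tables for the two samples. Up to a constant that does not depend on $x$, this gives the matrix

$$
G_x(z_1,z_2)=\frac{p(x,z_1,z_2)}{p(x,z_1)\,p(x,z_2)} .
$$

The vectors $\alpha(z_1)=p(x,z_1)$ and $\beta(z_2)=p(x,z_2)$ satisfy $\alpha^\top G_x=\mathbf 1^\top$ and $G_x\beta=\mathbf 1$. With $G_x^+$ the Moore–Penrose inverse,

$$
\mathbf 1^\top G_x^+\mathbf 1=\alpha^\top G_xG_x^+G_x\beta=\alpha^\top G_x\beta=p(x),
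$$

whatever the rank of $G_x$.

No identifying formula can be differentiable throughout the model. As in the example of Kivva et al. (2026), the obstruction occurs where a matrix loses rank. Let $Z_j=\pm1$, and for $\mu\in\{0,\pm\tfrac12\}$ put

$$
p(x,z_1,z_2)=\lambda_x\frac{(1+\mu z_1)(1+\mu z_2)}4\,(1+\epsilon_x\Delta_\mu),\qquad \Delta_\mu=(z_1-\mu)(z_2-\mu).
$$

Take $\pi_j=c/p(x,z_j)$ for a small constant $c$. The observed distribution is then a smooth function of the matrices $G_x=(1+\epsilon_x\Delta_\mu)/\lambda_x$.

Suppose that $\lambda$ were a differentiable function of these matrices at $\epsilon=0$. Varying $\epsilon_x$ shows that its derivative vanishes in each direction $\Delta_\mu$ of each $G_x$. Since $\Delta_{1/2}+\Delta_{-1/2}-2\Delta_0=\tfrac12$, the derivative also vanishes along constant matrices. But changing $\lambda$ at $\epsilon=0$ moves each $G_x$ along constant matrices, a contradiction.

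In particular, no fixed expression in sums, products, and ratios with non-vanishing denominators identifies $[X]$. This excludes the formulas produced by do-calculus.

### 4.2 Time-dependent exposure with outcome-dependent follow-up

A target cohort measures $K_1$. Sample 1 is nested in the cohort, measures $(A_1,K_2)$, and has $D_1=\{K_1,A_1\}$. Samples $j=2,3$ are nested in sample 1 and measure $(A_2,Y,Z_j)$, with

$$
D_j=\{K_1,A_1,K_2,A_2,Y,Z_j\}.
$$

All three samples are self-selected. The closure of sample 1 is $\{1,2,3\}$, which leaves only $K_1$ observed. The other closures are $\{2\}$ and $\{3\}$, which hide only $Z_2$ and $Z_3$, respectively. The factors $[K_1]$, $[K_2\mid K_1,A_1]$, and $[Y\mid K_1,A_1,K_2,A_2]$ all satisfy Corollary 1. Under sequential exchangeability, the distribution of $Y^{a_1,a_2}$ in the cohort is therefore identifiable.

Adding the arrow $K_2\to S_1$ makes the second factor fail. Adding $Z_2\to S_3$ instead enlarges the closure of sample 2 to $\{2,3\}$ and makes the third factor fail. By Corollary 3, no other argument can identify the causal risk in either case.

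### 4.3 A known bound on the number of levels

Let the target be the population. Sample 1 measures $X$, samples 2 and 3 measure $Y$, and selection into all three depends on $X$. Sample 1 is self-selected and its closure contains every sample, so $[Y]$ is not identifiable.

Suppose, however, that $X$ is known to be binary. Sample 1 reveals $\pi_2$ and $\pi_3$. If $\pi_3$ is constant, sample 3 is representative. Otherwise $1=c_1\pi_2+c_2\pi_2\pi_3$ for known constants $c_1,c_2$, and

$$
\mathbb P[Y=y]=c_1\mathbb P[Y=y,S_2=1]+c_2\mathbb P[Y=y,S_2=S_3=1].
$$

The two probabilities on the right are known up to a common factor, so $[Y]$ is determined. A bound on the number of levels of a cause of selection is thus an additional identifying assumption.

## 5 Conclusion

For linked and independently selected samples, Theorem 1 replaces the sufficient condition of Schnell and Kenah (2024) with a characterization of all identifiable regular functionals. It can be applied in four steps:

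1. Record the nesting, the measured variables, and the causes of selection for each sample.
2. Compute $C_0$ and the closures of the self-selected samples.
3. Check the invariance in Theorem 1, or the inclusions in its corollaries.
4. If the check succeeds, solve (3) and evaluate the functional at (4). If it fails, further data or assumptions are required.

The theorem does not cover unlinked samples or designs that violate Condition 2, where the decomposition theorem may still apply. Independence assumptions among the study variables can also permit further identification. The criterion remains sufficient under such assumptions, and Appendix A.1 gives a class of DAGs for which it remains necessary. We have not studied estimation, for which the failure of differentiability in Section 4.1 will require care.

## Supplementary material

Appendices A.1–A.3 contain the remaining proofs. No data or code were used.

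## A.1 Proof of necessity in Theorem 1

Let $\psi$ be regular and identifiable. Fix $p,p'$ as in (a), in which case put $r=0$, or as in (b). Write $C=C_r$. We construct pairs of models with the same observed distribution whose target distributions converge to $p$ and $p'$.

### A.1.1 Comparing observed distributions

Take a positive population distribution $P$ and functions $0<\pi_j<1$ that depend only on $D_j$ for $j\in J$ and are constant for $j\notin J$. Let an individual who belongs to every other sample containing $j$ enter $j$ with probability $\pi_j$, using independent draws given $V$. Then Condition 2 holds, and the target distribution is $P$.

The samples missed by an individual form a lower set. For any lower set $T\subseteq\{1,\dots,n\}$, the joint probability of a value of $O(T)$ and of missing only samples in $T$ is

$$
\sum_{H(T)}P\prod_{j\notin T}\pi_j . \tag{A.1}
$$

If $T'\subseteq T$, then $O(T')\supseteq O(T)$. Subtraction and induction on $|T|$ therefore give the joint probability of a value of $O(T)$ and of missing exactly $T$. So two models that agree on (A.1) for every lower set have the same observed distribution. They also have the same sampled fraction of the population.

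If $r=0$ and $C=\emptyset$, take every $\pi_j$ constant. Since $H_0\subseteq H(T)$ for every $T$, the distributions $p$ and $p'$ already agree on (A.1), and $\psi(p)=\psi(p')$. From now on, assume $C\ne\emptyset$.

### A.1.2 Adding rare levels

Put $D=\bigcup_{j\in C}D_j$. Define an index set $F$ and variables $Z_l\in D$ as follows.

- If $r\ge1$, let $F=F_r$, and choose $Z_l\in D_l\cap H({\downarrow}l)$ for each $l\in F$.
- If $r=0$, let $F=\{*\}$ and $t_*=p'/p$, and choose $Z_*\in D\cap H(\emptyset)$. This variable exists because the empty set is not closed.

In both cases $p'=p\prod_{l\in F}t_l$. Choose $\epsilon>0$ such that $1-\epsilon(t_l-1)>0$ everywhere, for all $l\in F$.

Enlarge the state space by attaching labels to the variables. Each $X\in D$ receives a label $i_X\in\{0,\dots,n\}$. For each $l\in F$, the variable $Z_l$ also receives a label $\sigma_l\in\{1,-\epsilon\}$. These are separate labels even if some of the $Z_l$ coincide. A label is part of its variable, so the two are measured together and summed over together. Identify each original level with the labelled level having all $i_X=0$ and all $\sigma_l=1$. The functions $p$, $p'$, and $t_l$ ignore the labels.

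For $0<\delta<1$, put $\gamma_0=\delta$ and $\gamma_i=i$ for $1\le i\le n$, and define

$$
a_i=\prod_{h\ne i}\frac{\gamma_h}{\gamma_h-\gamma_i}.
$$

Lagrange interpolation at zero gives

$$
\sum_{i=0}^n a_i=1,\qquad \sum_{i=0}^n a_i\gamma_i^d=0\quad(1\le d\le n). \tag{A.2}
$$

As $\delta\to0$, we have $a_0\to1$ and $a_i\to0$ for $i\ge1$.

We use two measures on the labels, each with total mass one. The first is the signed measure

$$
\alpha=\mathbf 1\{\text{all }\sigma_l=1\}\prod_{X\in D}a_{i_X}.
$$

The second is the positive distribution $\beta$ under which all labels are independent, each $i_X$ is uniform, and each $\sigma_l$ has mean zero. For fixed $0<\eta<1$, the mixture $\mu=(1-\eta)\alpha+\eta\beta$ is positive when $\delta$ is small enough. Define

$$
\tilde t_l=1+\sigma_l(t_l-1),\qquad P=p\,\mu,\qquad P'=P\prod_{l\in F}\tilde t_l .
$$

All these functions are positive, and $P$ has total mass one.

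In the first model, use the population distribution $P$ and the selection probabilities

$$
\pi_j=c\prod_{X\in D_j}\gamma_{i_X}\quad(j\in C),\qquad \pi_j=c\quad(j\notin C).
$$

In the second, use $P'$, with $\pi'_j=\pi_j/\tilde t_j$ for samples $j\in F$ and $\pi'_j=\pi_j$ otherwise. In particular, $\pi'=\pi$ when $r=0$. Choose $c>0$ so that all these probabilities are less than one. Each depends only on its permitted causes, because $Z_l\in D_l$ when $r\ge1$.

### A.1.3 Equality of the observed distributions

Fix a lower set $T$. Put $F(T)=F\cap T$ if $r\ge1$, and $F(T)=F$ if $r=0$. The difference between the two versions of (A.1) is

$$
\sum_{H(T)}p\,\mu\,\Big(\prod_{j\notin T}\pi_j\Big)\Big(\prod_{l\in F(T)}\tilde t_l-1\Big). \tag{A.3}
$$

This is zero if $F(T)$ is empty. Otherwise, we show that it vanishes when $\mu$ is replaced by either $\beta$ or $\alpha$.

Consider $\beta$ first. For $l\in F(T)$ we have $Z_l\in H(T)$, so the sum includes the label $\sigma_l$. These labels are independent with mean zero, and no $\pi_j$ depends on them. Averaging over them makes the last factor of (A.3) zero.

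Under $\alpha$ we have $\tilde t_l=t_l$. There are two cases.

*Some $j\in C\setminus T$ has a cause $X\in D_j\cap H(T)$.* The sum includes $i_X$. The summand depends on that label only through $a_{i_X}\gamma_{i_X}^d$, where $d$ counts the samples in $C\setminus T$ having $X$ as a cause. Since $1\le d\le n$, the sum vanishes by (A.2).

*No such $j$ exists.* Then $T\cap C$ is closed. Indeed, suppose that $j\in J$ has a cause in $H(T\cap C)\subseteq H(T)\cap H(C)$. Closedness of $C$ gives $j\in C$, and the present case then gives $j\in T$. If $r=0$, minimality of $C_0$ implies $C\subseteq T$. If $r\ge1$, the closed set $T\cap C$ contains a member of $F$, whose closure is $C$, so again $C\subseteq T$. Thus $F(T)=F$, and $\pi_j$ is constant for every $j\notin T$. The sum is therefore a multiple of $\sum_{H(T)}(p'-p)$, taken over the original levels. This is zero because $H(T)\supseteq H_r$ and $p'_{O_r}=p_{O_r}$.

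So (A.3) vanishes for every $T$. Taking $T=\{1,\dots,n\}$ shows that $P'$ has total mass one. The two models have the same observed distribution, and hence $\psi(P)=\psi(P')$.

Finally, let $\eta\to0$, with $\delta\to0$ fast enough to keep $\mu$ positive. The enlarged state space stays fixed, while $P\to p$ and $P'\to p'$. Regularity gives $\psi(p)=\psi(p')$. ∎

### A.1.4 Restrictions on the study variables

Suppose that every cause of selection is measured somewhere, so that $C_0=\emptyset$. Let $\mathcal G$ be a DAG on $V$, possibly with unmeasured variables, in which the causes of selection and their ancestors are pairwise adjacent. Then Theorem 1 remains true when all distributions of $V$, including those in (a) and (b), are required to factorize according to $\mathcal G$.

Indeed, the margin on that ancestral set is unrestricted. Both directions of the proof change distributions only by reweighting with functions of the causes of selection or by attaching labels to those causes. Neither operation changes the conditional distribution of the remaining variables given the ancestral set. Every distribution used therefore factorizes according to $\mathcal G$.

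## A.2 Proofs of Corollaries 1 and 2

Let $W$ be the set of variables in the functional, so $W=L\cup R$ for Corollary 1. The risk in Corollary 2 is the case $L=\{Y\}$, $R=\{A\}\cup K$. We will use the identity

$$
\frac{p(y\mid a,k)}{p(y\mid a',k)}=\frac{p(a\mid y,k)}{p(a'\mid y,k)}\cdot\frac{p(a'\mid k)}{p(a\mid k)} . \tag{A.4}
$$

### A.2.1 Sufficiency

If $W\subseteq O_0$, changes of type (a) preserve $p_W$. Consider a change of type (b) with index $r$. If $W\subseteq O_r$, it also preserves $p_W$, so suppose otherwise.

In Corollary 1, the ratio $p'/p$ is then a function of $R$, and it preserves $[L\mid R]$. For the odds ratio, $p'/p$ is a function of $(A,K)$ times a function of $(Y,K)$, and both factors cancel.

For the risk ratio, we are done if every member of $F_r$ satisfies statement 2. Otherwise some member satisfies statement 3, so $\{A\}\cup K\subseteq O_r$. No member can then satisfy statement 2, because every $D_l$ with $l\in F_r$ meets $H_r$. Thus $p'/p$ is a function of $(Y,K)$ and preserves $[A\mid Y,K]$. The change also preserves $[A\mid K]$, so (A.4) is unchanged.

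### A.2.2 Necessity

Give every variable the levels $\pm1$, with its reference levels among them. Let $u$ be the uniform distribution, and let $\chi_E$ be the product of the variables in a set $E$. Summing $u\chi_E$ over any member of $E$ gives zero. Every functional under consideration takes different values at the margins $u$ and $u(1+\chi_W/4)$ on $W$.

If $W$ meets $H_0$, then $u$ and $u(1+\chi_W/4)$ form a pair of type (a), so the functional is not identifiable.

Otherwise, suppose the condition fails for $l\in F_r$. Then $W$ meets $H_r$. Choose $Z\in D_l\cap H_r$. If $E\subseteq D_l$ and $E'$ are distinct sets that both meet $H_r$, then

$$
p=u\Big(1+\frac{\chi_E\chi_{E'}}2\Big),\qquad
p'=p\Big(1+\frac{\chi_E}2\Big)=p+u\Big(\frac{\chi_E}2+\frac{\chi_{E'}}4\Big) \tag{A.5}
$$

is a pair of type (b).

Suppose there is an $X\in D_l\setminus W$, possibly equal to $Z$. Use (A.5) with $E=\{X,Z\}$ and $E'=W$. The margins on $W$ are $u$ and $u(1+\chi_W/4)$, so the functional changes.

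Suppose instead that $D_l\subseteq W$. The pair $u$ and $u(1+\chi_{D_l}/2)$ is of type (b). It changes $[L\mid R]$ if $D_l$ meets $L$. It changes the risk ratio and the odds ratio if $D_l$ contains both $A$ and $Y$.

The only remaining failure concerns the risk ratio, with $Y\in D_l\subseteq\{Y\}\cup K$ and $\{A\}\cup K$ meeting $H_r$. Use (A.5) with $E=\{Y,Z\}$ and $E'=\{A\}\cup K$. This preserves $[A\mid Y,K]$, while $p(a\mid k)$ changes from $1/2$ to $(1+\chi_{E'}/4)/2$. By (A.4), the risk ratio changes. ∎

## A.3 Proof of Corollary 3

If every factor of (6) is identifiable, so is $g$. For the converse, put $W=\{X_1,\dots,X_N\}$. Keep the notation of Appendix A.2, and code the specified exposure and outcome levels as $+1$. Variables not mentioned in a construction are independent and uniform.

We first construct, for each $X\in W$, a positive distribution $q$ and a function $\phi$ of $W$ such that

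$$
|\phi|<1,\qquad \sum_X q\phi=0,\qquad g\big(q(1+\phi/2)\big)\ne g(q). \tag{A.6}
$$

If $X$ is an exposure or $X=Y$, take $q=u$ and $\phi=\chi_{\{X,Y\}}/2$. Then $g$ changes from $1/2$ to $5/8$.

If $X$ is a covariate, give it the four levels $(s,s')\in\{\pm1\}^2$. With $A=X_{N-1}$, take

$$
q=u\,(1+as/2+ys'/4),\qquad \phi=ss'/2 .
$$

Then $\sum_Xq\phi=0$. Both distributions give $Y=1$ the conditional probability $\tfrac12+s'/(8+4s)$ when $A=1$. The distribution of $X$ changes from uniform to $(1+ss'/4)/4$, so $g$ changes from $1/2$ to $1/2-1/48$. This establishes (A.6). Note that $\phi$ depends only on $X$ unless $X$ is an exposure.

If some $X\in W$ belongs to $H_0$, then (A.6) gives a pair of type (a) that changes $g$. Otherwise, suppose the factor for a non-exposure variable $B$ fails Corollary 1 at $l\in F_r$. Let $R$ consist of the members of $W$ that precede $B$. Then $R\cup\{B\}$ meets $H_r$, and $D_l\not\subseteq R$. Choose $Z\in D_l\cap H_r$. In each of the four possible cases, we give a pair of type (b) that changes $g$.

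*Case 1: $Z$ is a covariate or $Z=Y$.* Use (A.6) with $X=Z$, $p=q$, and $t_l=1+\phi/2$.

*Case 2: $Z\notin W$.* Choose $X\in W\cap H_r$, take $q$ and $\phi$ from (A.6), and put $p=q(1+z\phi)$ and $t_l=1+z/2$. Then $p'-p=q(z+\phi)/2$ sums to zero over $\{Z,X\}\subseteq H_r$. The margins on $W$ are those of $q$ and $q(1+\phi/2)$, so $g$ changes.

*Case 3: $Z$ is an exposure after $B$.* Choose $X\in(R\cup\{B\})\cap H_r$, and put $\xi=\chi_{\{X,B\}}$. Take

$$
p=u(1+z\xi/2)(1+yz\xi/2),\qquad t_l=1+z/2 .
$$

Then $p'-p=u(z/2+\xi/4+y\xi/4+yz/8)$. Every term involves $Z$ or $X$, so the margin on $O_r$ is preserved. Under both distributions, the conditional probability of $Y=1$ at $z=1$ is $(1+\xi/2)/2$. The factor for $B$ changes from $1/2$ to $(1+\xi/4)/2$, and the other covariate factors stay uniform. Thus $g$ changes from $1/2$ to $9/16$.

*Case 4: $Z$ is an exposure before $B$.* Choose $B'\in D_l\setminus R$, possibly equal to $B$ or $Y$, and take

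$$
p=u\prod_{X\in\{B',Y\}\setminus\{B\}}(1+xb/2),\qquad t_l=1+zb'/2 .
$$

Under $p$, the variable $Z$ is uniform and independent of the rest, so $\sum_Z(p'-p)=0$. Also $g(p)=1/2$. If $B'$ is not an exposure, then

$$
g(p')=p'(Y=1\mid Z=1)=\tfrac12+\tfrac14\mathbb E_p[B'Y]>\tfrac12 .
$$

If $B'$ is an exposure, it lies strictly between $B$ and $Y$. The factor for $Y$ remains $(1+yb/2)/2$, while the factor for $B$ at $z=1$ becomes $(1+b/4)/2$. Hence $g(p')=9/16$.

In every case, Theorem 1 shows that $g$ is not identifiable. ∎
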